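\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\drop}{\mathrm{drop}}

\title{Near-Optimal Query Bounds for Fuzzy Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fuzzy clustering with queries, a learner sees $n$ points in a ball of radius $R$ and asks an expert for membership weights. It must recover the $k$ centers within $\epsilon$ and all weights within $\eta$. Huleihel, Mazumdar and Pal gave algorithms whose cost grows as $(R/\epsilon)^4$, valid when $\epsilon$ is at most a margin $\gamma$, and asked for information-theoretic lower bounds. We prove such bounds and give algorithms that match them. For a fixed number of clusters of comparable sizes, and $n$ large enough, the optimal number of queries has order
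\[
R/\gamma+(R/\epsilon)^{2/3}+(\log n)/\eta,
\]
up to a factor $\mathrm{polylog}(R/\gamma)$ in the first term only. For two clusters we obtain equally sharp bounds at all cluster sizes. These lower bounds also hold for pairwise and triplet similarity queries. Finally, we determine the cost of estimating the centers non-adaptively, up to logarithms, in all parameters: the optimal sample size is the fourth root of the one previously used.
\end{abstract}

\section{Introduction}

Fuzzy $k$-means replaces the label of a data point by a vector of membership weights, and each center by a weighted mean of the data \cite{Bezdek}. For hard clustering, Ashtiani, Kushagra and Ben-David \cite{AKB} showed that a few questions to an expert can make an intractable problem easy. Huleihel, Mazumdar and Pal \cite{HMP} carried this approach over to the fuzzy setting. Their algorithms estimate a center by sampling, sort the data by distance from the estimate, and read off the memberships by binary search. The sorted order is correct once the estimate is within a margin $\gamma$ of the true center.

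Let $\alpha$ be the fuzzifier and let every cluster have total membership at least $\beta n/k$. For $\epsilon\le\gamma$ and failure probability $\delta$, the two-phase algorithm of \cite{HMP} asks
\begin{equation}\label{eq:old}
O\Big(k\Big[\Big(\frac k\beta\Big)^{\alpha}\frac R\epsilon\Big]^4\log\frac k\delta+\frac{k\log n}{\eta}\Big)
\end{equation}
queries. Their sequential algorithm lowers the power of $1/\beta$, and their algorithm for $k=2$ removes $\beta$ altogether. Both keep the factor $(R/\epsilon)^4$. The paper leaves open how far these bounds can be tightened, and asks for lower bounds that hold for every algorithm.

Since a center is a mean in a space of unrestricted dimension, one might expect the answer to be the Monte Carlo rate $(R/\epsilon)^2$. We show that it is much smaller, and that it separates into the cost of finding the order of the points and the cost of using that order.

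\subsection{Membership, Similarity and Row Queries}
A membership query returns one weight. A similarity query, as defined in \cite{HMP}, returns the sum over clusters of the product of the weights of two or three points. Our algorithms use membership queries. Our main lower bound allows the stronger \emph{row query}, which returns all $k$ weights of a point. Three row queries answer any similarity query, so the bound covers all three noiseless oracles of \cite{HMP}.

\subsection{Contributions and Techniques}

\paragraph{Finding the order costs about $R/\gamma$.}
We prove that $\Omega((R/\gamma)/\log^{3/2}(R/\gamma))$ queries are needed, even for two balanced clusters in dimension $O(\log(R/\gamma))$. The difficulty is that the weights determine the centers, while the centers determine the order that the weights must respect. The construction exploits this circularity. Its points come in many types. If the weights of one type are raised slightly, both centers move in exactly the way that makes those raised weights legal, and the weights of all other types stay as they were. The learner has to search for the raised type.

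We match this bound by an algorithm that alternates between learning and estimation. Given an estimate at distance $\Delta\ge\gamma$ from the center of a large cluster, $m$ random samples yield a predictor of the weights with mean error $O(\Delta^2/(\gamma^2m))$. Using the predictor as a control variate gives a new estimate with error $O(R\Delta/(\gamma m))$. So the error contracts once $m$ is a large multiple of $R/\gamma$.

\paragraph{Using the order costs $(R/\epsilon)^{2/3}+(\log n)/\eta$.}
With the order known, estimating a center is an integration problem for a monotone sequence. We give matching bounds for it. We also show that the term $k(\log n)/\eta$ in \eqref{eq:old} is optimal.

\paragraph{Without adaptivity, the right power is one.}
The first phase of the two-phase algorithm is non-adaptive. Keeping uniform sampling and changing only the estimator, we reduce the exponent $4$ in \eqref{eq:old} to $1$, at the price of a logarithm. For $k\ge3$ we show that no non-adaptive algorithm can improve the resulting power of $k$, of $1/\beta$ or of $R/\epsilon$.

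\subsection{Related Work}
The closest work is \cite{HMP}. We take from it the model, the binary search for memberships, and the observation that for $k=2$ the larger cluster orders the smaller one. We know of no published lower bound or improved upper bound in this model. Query algorithms for hard clusters appear in \cite{AKB,CPM,B20,B21}. Bressan et al.\ \cite{B20,B21} prove lower bounds by hiding a singleton cluster in a packing. Their margins separate different clusters, whereas $\gamma$ constrains every pair of points, and our hard instances for the margin term have no small cluster.

Ranking by distance from an unknown point was studied by Jamieson and Nowak \cite{JN}. Placing points at geometrically separated scales, so that comparisons reveal little, is a device used by Kane, Lovett, Moran and Zhang \cite{KLMZ}.

The exponent $2/3$ comes from Novak's theorem \cite{Novak} that the optimal error of adaptive randomized quadrature of bounded monotone functions has order $m^{-3/2}$; see also \cite{GGM}. Lemmas~\ref{lem:accuracy} and~\ref{lem:integrate} adapt this to relative error and to the clustering constraints, with a subdivision count in the style of \cite{BS}. Learned control variates are a standard tool (see, e.g., \cite{OGC}). Lemma~\ref{lem:loo} adapts the leave-one-out analysis of support vector machines \cite{Vapnik,Zhang} to monotone real-valued weights. All the statements we need are proved below.

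\subsection{Organization}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:results} states the bounds and describes the algorithms. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} lists the gaps that remain.

\section{Model Formulation and Background}\label{sec:model}

\subsection{Instances}
Fix $\alpha\ge1$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\alpha$ and on nothing else. Norms are Euclidean, logarithms are natural unless marked, and $\cB(0,R)$ is the closed ball of radius $R$ about the origin.

Let $\X=\{x_1,\dots,x_n\}\subset\cB(0,R)$ be a set of points in a Euclidean space of any dimension. A \emph{membership matrix} is a matrix $U\in[0,1]^{n\times k}$ with row sums $1$ and no zero column. Its centers are
\begin{equation}\label{eq:center}
\mu_j=\frac{\sum_iU_{ij}^\alpha x_i}{\sum_iU_{ij}^\alpha},\qquad j\in[k].
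\end{equation}
For $x\ne y$, the signed distance from a point $u$ to the bisector of $x$ and $y$ is
\begin{equation}\label{eq:ell}
\ell_{xy}(u)=\frac{\|y-u\|^2-\|x-u\|^2}{2\|x-y\|}
=\Big\langle\frac{x-y}{\|x-y\|},\,u-\frac{x+y}2\Big\rangle .
\end{equation}
This is an affine function of $u$ with unit gradient, positive when $u$ is closer to $x$. We put $\ell_{xx}=0$.

\begin{definition}[Instance]\label{def:instance}
The pair $(\X,U)$ is a \emph{$(\beta,\gamma)$-instance} if for every $j\in[k]$:
\begin{enumerate}
\item[(i)] $\|x_i-\mu_j\|\le\|x_{i'}-\mu_j\|$ implies $U_{ij}\ge U_{i'j}$;
\item[(ii)] $|\ell_{xy}(\mu_j)|\ge\gamma$ for all distinct $x,y\in\X$;
\item[(iii)] $\sum_iU_{ij}\ge\beta n/k$.
\end{enumerate}
\end{definition}

These are the assumptions of \cite{HMP}. Equation \eqref{eq:center} and condition (i) define a consistent center-based clustering. Condition (ii) says that every point at distance less than $\gamma$ from $\mu_j$ ranks $\X$ by distance exactly as $\mu_j$ does.

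\subsection{The Learning Problem}
Throughout, $n,k\ge2$, $\ 0<\epsilon\le\gamma\le R/2$, $\ \beta\in(0,1]$ and $\eta,\delta\in(0,1)$. The learner is given $\X$ and all these parameters, and has query access to $U$.

\begin{definition}[Query complexity]
An \emph{$(\epsilon,\eta)$-approximation} is an output $(\widehat\mu,\widehat U)$ with $\|\widehat\mu_j-\mu_j\|\le\epsilon$ and $|\widehat U_{ij}-U_{ij}|\le\eta$ for all $i,j$. We write $Q^\star$ for the least $Q$ such that some randomized algorithm, asking at most $Q$ membership queries, returns an $(\epsilon,\eta)$-approximation with probability at least $2/3$ on every $(\beta,\gamma)$-instance.
\end{definition}

An algorithm is \emph{non-adaptive} if it chooses all its queries before seeing any answer. We abbreviate
\[
\rho=R/\gamma,\qquad p=(\beta/k)^\alpha .
\]
By (iii) and Jensen's inequality, $\frac1n\sum_iU_{ij}^\alpha\ge p$ for every $j$.

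\section{Lower Bounds, Algorithms and Guarantees}\label{sec:results}

\subsection{A Lower Bound for All Algorithms}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $k$ be even, $\beta,\eta\le1/8$ and $k\log^2\rho\le c\rho$. Let $n$ be a multiple of $k$ with $n\ge k^2\max\{R/\epsilon,\eta^{-2}\}$. Then
\[
Q^\star=\Omega\bigg(\frac{k\rho}{\log^{3/2}\rho}
+k\Big(\frac R\epsilon\log\min\Big\{n,\frac1\beta\Big\}\Big)^{2/3}
+\frac{k\log n}\eta\bigg).
\]
The same bound holds for row queries and for similarity queries, even if the clusters need only be recovered up to relabeling.
\end{theorem}

The parity of $k$ is only a convenience. Splitting a column of $U$ into two equal halves adds a cluster, preserves (i) and (ii), and changes $\beta$ by at most a factor of two.

\subsection{Non-Adaptive Estimation of the Centers}

Fix a cluster $j$, and write $w(x_i)=U_{ij}^\alpha$ and $\mu=\mu_j$. Let $z$ be a current estimate of $\mu$ and $S$ a finite sequence of queried points. Define
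\begin{align}
K_S&=\{u:\ \ell_{xy}(u)\ge\gamma/2\text{ for all }x,y\in S\text{ with }w(x)>w(y)\},\notag\\
h_S&=\text{the point of $K_S$ nearest to }z,\label{eq:predictor}\\
\widehat w_S(x)&=\max\{w(y):\ y\in S,\ \ell_{yx}(h_S)<\gamma/4\},\qquad\max\emptyset=0.\notag
\end{align}
The polyhedron $K_S$ contains $\mu$, and $h_S$ is the solution of a convex quadratic program. The prediction at $x$ is the largest weight among the samples that do not clearly precede $x$ as seen from $h_S$. Algorithm~\ref{alg:refine} sums the predictions over all of $\X$, which needs no queries, and corrects the sum with a fresh sample.

\begin{algorithm}[ht]
\caption{\textsc{Refine}$(z,m)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Draw two sequences $S,S'$, each of $m$ independent uniform points of $\X$, and query their weights.
\STATE Compute $\widehat w=\widehat w_S$ from \eqref{eq:predictor}.
\STATE $\widehat A\leftarrow\frac1n\sum_{x\in\X}\widehat w(x)\,x+\frac1m\sum_{x\in S'}(w(x)-\widehat w(x))\,x$.
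\STATE $\widehat B\leftarrow\frac1n\sum_{x\in\X}\widehat w(x)+\frac1m\sum_{x\in S'}(w(x)-\widehat w(x))$.
\STATE Return $\widehat A/\max\{\widehat B,p\}$.
\end{algorithmic}
\end{algorithm}

The sampled points do not depend on $z$. Repeated calls to \textsc{Refine} therefore form a non-adaptive algorithm.

\begin{theorem}\label{thm:nonadaptive}
\begin{enumerate}
\item[(a)] There is a non-adaptive algorithm that, on every $(\beta,\gamma)$-instance and with probability at least $1-\delta$, finds all centers with error less than $\epsilon$. Its number of membership queries is
\[
O\bigg(k\Big(\frac k\beta\Big)^\alpha\Big(\frac R\epsilon+\rho\log\rho\Big)\log\frac k\delta\bigg).
\]
\item[(b)] There is a constant $C$ with the following property. Put $H=(k/\beta)^\alpha R/\epsilon$, and let $k\ge3$, $\beta\le1/32$, $\rho\ge C\log^2H$ and $n\ge CH\log H$. A non-adaptive algorithm that finds all centers within $\epsilon$, with probability at least $2/3$ on every $(\beta,\gamma)$-instance, asks $\Omega(kH)$ membership queries.
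\end{enumerate}
\end{theorem}

Since $\rho\le R/\epsilon$, the two parts differ by a factor $O(\log\rho\,\log k)$ at constant $\delta$.

\subsection{The Adaptive Algorithm}

Theorem~\ref{thm:nonadaptive}(a) with accuracy $\gamma$ reveals the ranking of $\X$ from each center. Fix a cluster and renumber the points so that $w_i=w(x_i)$ is nonincreasing in $i$. For $i>n$ put $w_i=0$ and $x_i=0$. For an interval of integers $I=[a,a')$, let $\drop(I)=w_a-w_{a'}$. Algorithm~\ref{alg:integrate} subdivides the ranking where the weights vary most, and takes one random sample from each piece.

\begin{algorithm}[ht]
\caption{\textsc{Integrate}$(\tau)$}\label{alg:integrate}
\begin{algorithmic}[1]
\STATE For $0\le b\le\log_2n$, query $w_{2^b}$ and set $s_b=2^bw_{2^b}$. Let $V=\sum_bs_b$.
\STATE Start from the intervals $[2^b,2^{b+1})$. While some interval $I$ has $|I|\ge2$ and $|I|\,\drop(I)>\tau V$, replace it by its two halves and query the first weight of the second half.
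\STATE For each final interval $I$, with first element $a(I)$, query an independent uniform index $i(I)\in I$.
\STATE $\widehat A\leftarrow\sum_I\big[w_{a(I)}\sum_{i\in I}x_i+|I|\,(w_{i(I)}-w_{a(I)})\,x_{i(I)}\big]$ and $\widehat B\leftarrow\sum_I|I|\,w_{i(I)}$.
\STATE Return $\widehat A/\max\{\widehat B,V/2\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
There is an algorithm that, on every $(\beta,\gamma)$-instance and with probability at least $1-\delta$, returns an $(\epsilon,\eta)$-approximation using
\[
O\bigg(k\Big[\Big(\frac k\beta\Big)^\alpha\rho\log\rho
+\Big(\frac R\epsilon\log\min\Big\{n,\frac k\beta\Big\}\Big)^{2/3}\Big]\log\frac k\delta
+\frac{k\log n}\eta\bigg)
\]
membership queries and $O(k\log n\,\log(k/\delta))$ further ones. For $k=2$ the factor $(k/\beta)^\alpha$ can be deleted.
\end{theorem}

\subsection{Two Clusters, and a Fixed Number of Clusters}

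Theorems~\ref{thm:lower} and~\ref{thm:adaptive} with $\delta=1/3$ give the following.

\begin{corollary}\label{cor:two}
Let $k=2$, assume the hypotheses of Theorem~\ref{thm:lower}, and put
\[
G=\Big(\frac R\epsilon\log\min\Big\{n,\frac1\beta\Big\}\Big)^{2/3}+\frac{\log n}\eta .
\]
Then $\Omega(\rho/\log^{3/2}\rho+G)\le Q^\star\le O(\rho\log\rho+G)$. The same holds for any fixed even $k$ and fixed $\beta$, with constants depending on them.
\end{corollary}

This locates the threshold for a sublinear number of queries. Take $k=2$, $\epsilon=\gamma$ and $\beta=\eta=1/8$. The bounds of \cite{HMP} are sublinear only when $\gamma\gg R/n^{1/4}$. By Corollary~\ref{cor:two}, $o(n)$ queries suffice as soon as $\gamma\gg R(\log n)/n$, while at $\gamma=4R/n$ one needs $\Omega(n/\log^{3/2}n)$.

\section{Proofs}\label{sec:proofs}

The problem is invariant under scaling. We take $R=4$ in the lower bounds and $R=1$ in the upper bounds.

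\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Auxiliary Lemmata}

Our datasets are small perturbations of a few points. It is easier to work with their limits.

\begin{definition}[Skeleton]
A \emph{skeleton} assigns to each item $i$ of an ordered list a \emph{site} $a_i$ and a unit \emph{direction} $d_i$. Different items may share a site. For $i<i'$ put
\[
\ell^0_{ii'}(u)=\begin{cases}\ell_{a_ia_{i'}}(u),&a_i\ne a_{i'},\\ \ip{d_i}{u-a_i},&a_i=a_{i'}.\end{cases}
\]
For a membership matrix $U$, let $\mu^0_j$ be given by \eqref{eq:center} with $a_i$ in place of $x_i$. We call $U$ \emph{$g$-admissible} if, for all $j$ and all $i<i'$,
\[
|\ell^0_{ii'}(\mu_j^0)|\ge g\qquad\text{and}\qquad(U_{ij}-U_{i'j})\,\ell^0_{ii'}(\mu^0_j)\ge0 .
\]
\end{definition}

\begin{lemma}[Realizing a skeleton]\label{lem:realize}
Consider a skeleton with $n$ items and sites in $\cB(0,3)$. Let $\cU$ be a finite family of $3\gamma$-admissible matrices with column sums at least $\beta n/k$. There is a single set $\X\subset\cB(0,4)$ such that, for each $U\in\cU$, the pair $(\X,U)$ is a $(\beta,\gamma)$-instance with $\|\mu_j-\mu_j^0\|\le\epsilon$ for all $j$.
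\end{lemma}

\begin{proof}
Put $x_i=a_i+\lambda^id_i$ and let $\lambda\downarrow0$. Then $\mu_j\to\mu_j^0$. If $i<i'$ share a site, then $x_i-x_{i'}=\lambda^i(d_i-\lambda^{i'-i}d_{i'})$, whose direction tends to $d_i$. So the points are distinct for small $\lambda$, and \eqref{eq:ell} gives $\ell_{x_ix_{i'}}(\mu_j)\to\ell^0_{ii'}(\mu^0_j)$ for all $i<i'$. There are finitely many such quantities. For small $\lambda$, each has the sign of its limit and absolute value greater than $\gamma$. This gives (i) and (ii).
\end{proof}

Put $n_0=2n/k$. The hypotheses of Theorem~\ref{thm:lower} imply
\begin{equation}\label{eq:n0}
n_0\ge4/\epsilon\ge\rho,\qquad \eta\,n_0\ge2\sqrt n .
\end{equation}
They also make $\rho$ larger than any prescribed constant, if $c$ is small enough.

Consider a skeleton with $n_0$ items and sites in $\cB(0,1)$, and a finite family $\cU$ of $3\gamma$-admissible two-column matrices with column sums at least $\beta n_0/2$. Call $\cU$ \emph{$q$-hard} if, for $U$ uniform in $\cU$, every algorithm with at most $q$ row queries finds a $(2\epsilon,\eta)$-approximation of $(\mu^0,U)$ with probability at most $1/2$. By averaging over the random bits, it suffices to check deterministic algorithms.

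\begin{lemma}[From two clusters to $k$]\label{lem:sum}
Suppose there is a $q$-hard family on a skeleton with $D$ distinct sites, where $36\gamma kD^2<1$. Then finding an $(\epsilon,\eta)$-approximation with probability $2/3$ on all $(\beta,\gamma)$-instances takes at least $kq/20$ row queries.
\end{lemma}

\begin{proof}
Let $g=3\gamma$. Translate the skeleton so that a center of some member of $\cU$ is at the origin. Then $|\ell^0_{ii'}(0)|\ge g$ for all $i<i'$. The sites now lie in $\cB(0,2)$ and have diameter at most $2$.

Choose $r_1,\dots,r_{k/2}\in[4,5]$ such that
\begin{equation}\label{eq:offset}
\big|r_t+\|a\|^2-r_{t'}-\|a'\|^2\big|\ge12g\qquad\text{for all $t\neq t'$ and all sites }a,a'.
\end{equation}
They can be chosen one at a time, because the earlier choices forbid a set of measure at most $24g(k/2)D^2<1$. Place $k/2$ copies of the skeleton in mutually orthogonal subspaces. Shift copy $t$ by $\sqrt{r_t}$ along a new coordinate axis of its own. The resulting skeleton has $n$ items and its sites lie in $\cB(0,3)$.

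Give each copy a matrix from $\cU$ and form the block-diagonal $n\times k$ matrix. Its column sums are at least $\beta n/k$. To see that it is $g$-admissible, let $\mu^0$ be a center belonging to copy $t$. It is orthogonal to all sites and directions of the other copies. There are four kinds of pairs of items.
\begin{itemize}
\item Both are in copy $t$. Nothing has changed.
\item Both are in one other copy. Both memberships are zero, and $\ell^0_{ii'}(\mu^0)$ equals the value at the origin in the translated skeleton.
\item Exactly one is in copy $t$. Its site has squared distance at most $4$ from $\mu^0$. The other item has membership zero and squared distance at least $8$. So the sign is correct and $|\ell^0_{ii'}(\mu^0)|\ge4/12\ge g$.
\item They are in two different copies other than $t$. Both memberships are zero. The squared distances differ by at least $12g$ by \eqref{eq:offset}, and the sites are at most $6$ apart.
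\end{itemize}

Realize all these matrices by Lemma~\ref{lem:realize}, and draw the blocks independently and uniformly from $\cU$. Suppose an algorithm succeeds with probability $2/3$ using $Q$ row queries. Some copy receives at most $2Q/k$ queries in expectation. Plant an unknown member of $\cU$ in that copy, simulate the others, and abort rather than ask more than $20Q/k$ queries there. Project the two estimated centers onto the affine subspace of that copy. By Markov's inequality, this yields a $(2\epsilon,\eta)$-approximation with probability at least $2/3-1/10>1/2$. Hence $20Q/k>q$.
\end{proof}

The next two lemmas provide the main construction. They are used again for Theorem~\ref{thm:nonadaptive}(b).

\begin{lemma}[A set system]\label{lem:code}
Let $M\ge4$ be even and $T=\lceil65\log M\rceil$. There are sets $C_1,\dots,C_M\subseteq[T]$ such that each $t\in[T]$ lies in exactly $M/2$ of them, and $|C_s\setminus C_r|\ge T/8$ whenever $s\ne r$.
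\end{lemma}

\begin{proof}
Take $M/2$ independent uniform subsets of $[T]$ and their complements. For $s\ne r$, the variable $|C_s\setminus C_r|$ is binomial with $T$ trials and success probability $1/4$ or $1/2$. By Hoeffding's inequality it is below $T/8$ with probability at most $e^{-T/32}<M^{-2}$. A union bound finishes the proof.
\end{proof}

Let $f_1,e_1,\dots,e_T,f_2$ be orthonormal vectors, and put $u_t=\frac23-\frac t{3T}$ for $0\le t\le T$. Define
\[
\kappa_{1t}=u_{t-1}^\alpha-u_t^\alpha,\qquad \kappa_{2t}=(1-u_t)^\alpha-(1-u_{t-1})^\alpha .
\]
The derivative of $u^\alpha$ is at least $3^{1-\alpha}$ on $[1/3,2/3]$, so $\kappa_{1t},\kappa_{2t}\ge3^{-\alpha}/T$. Given positive integers $b,N,n_1,n_2$ with $b\le N/2$ and $n_1,n_2\ge NT$, define for $s\in[M]$
\begin{align*}
W_1^s&=n_1f_1+N\sum_{t\in[T]}u_t^\alpha e_t+b\sum_{t\in C_s}\kappa_{1t}e_t,\\
W_2^s&=n_2f_2+N\sum_{t\in[T]}(1-u_t)^\alpha e_t-b\sum_{t\in C_s}\kappa_{2t}e_t .
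\end{align*}
These will be the numerators of the two centers when type $s$ is raised.

\begin{lemma}[Directions that recognize a type]\label{lem:gadget}
\begin{enumerate}
\item[(a)] Along the list $f_1,e_1,\dots,e_T,f_2$, the coordinates of $W_1^s$ decrease and those of $W_2^s$ increase. Every step has size at least $3^{-\alpha}N/(2T)$.
\item[(b)] There are unit vectors $v_r\in\mathrm{span}(\{f_1,f_2\}\cup\{e_t:t\notin C_r\})$, $r\in[M]$, such that $\ip{v_r}{W_1^s}$ and $-\ip{v_r}{W^s_2}$ are both positive if $r=s$ and both negative if $r\ne s$. Their absolute values are at least $3^{-\alpha}b/(16\sqrt{T+2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $e_t$-coordinate of $W_1^s$ is at least $Nu_t^\alpha$, and the next one is at most $Nu_{t+1}^\alpha+b\kappa_{1,t+1}$. The difference is at least $(N-b)\kappa_{1,t+1}\ge3^{-\alpha}N/(2T)$. Likewise, the coordinates of $W_2^s$ increase from $e_t$ to $e_{t+1}$ by at least $(N-b)\kappa_{2,t+1}$. Every $e_t$-coordinate of either vector lies in $[3^{-\alpha}N,2N/3]$, which handles the first and last steps.

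(b) Put $\omega=3^{-\alpha}b/16$ and
\[
\tilde v_r=\frac{N\sum_{t\notin C_r}u_t^\alpha+\omega}{n_1}\,f_1
+\frac{N\sum_{t\notin C_r}(1-u_t)^\alpha-\omega}{n_2}\,f_2-\sum_{t\notin C_r}e_t .
\]
All its coordinates lie in $[-1,1]$, so $\|\tilde v_r\|\le\sqrt{T+2}$. Direct multiplication gives
\[
\ip{\tilde v_r}{W_1^s}=\omega-b\sum_{t\in C_s\setminus C_r}\kappa_{1t},\qquad
-\ip{\tilde v_r}{W_2^s}=\omega-b\sum_{t\in C_s\setminus C_r}\kappa_{2t}.
\]
For $r=s$ both equal $\omega$. For $r\ne s$ both are at most $\omega-b(T/8)(3^{-\alpha}/T)=-\omega$. Take $v_r=\tilde v_r/\|\tilde v_r\|$.
\end{proof}

When the distinct sites of a skeleton are orthonormal, admissibility is easy to check. Write $W=\sum_iU_{ij}^\alpha a_i$, and let $|W|$ be the sum of its coordinates, so that $\mu_j^0=W/|W|$. For distinct sites $a,a'$ and a unit vector $v\perp a$,
\begin{equation}\label{eq:simplex}
\ell_{aa'}(\mu^0_j)=\frac{\ip{a-a'}{W}}{\sqrt2\,|W|},\qquad
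\ip{v}{\mu_j^0-a}=\frac{\ip vW}{|W|},\qquad
\ip{-a}{\mu^0_j-a}\ge\frac{\ip{a'}W}{|W|}.
\end{equation}

\subsubsection{Three Hard Families}

\begin{lemma}[The margin term]\label{lem:margin}
There is an $\Omega(\rho/\log^{3/2}\rho)$-hard family with $O(\log\rho)$ sites, in which all column sums are at least $n_0/4$.
\end{lemma}

\begin{proof}
\emph{The skeleton.} Let $M$ be the largest even integer at most $c_1\rho/\log^{3/2}\rho$, where the small constant $c_1$ is chosen before $c$. As $\rho$ is large, $M\ge4$. Take $T=O(\log\rho)$ and $C_1,\dots,C_M$ from Lemma~\ref{lem:code}. By \eqref{eq:n0}, $2MT\le n_0$ when $c_1$ is small. Put
\[
b=\lfloor n_0/(2MT)\rfloor\ge n_0/(4MT),\qquad N=bM/2 .
\]
Then $b\le N/2$ and $n_0/8\le NT\le n_0/4$. Split $n_0-NT$ into integers $n_1,n_2\ge n_0/4$, and take the vectors $v_r$ of Lemma~\ref{lem:gadget}.

For $j=1,2$, place $n_j$ items at $f_j$ with direction $-f_j$. For every $r\in[M]$ and $t\in C_r$, place $b$ items \emph{of type $r$} at $e_t$ with direction $v_r$. Each $e_t$ then holds $N$ items. List the items in any order.

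\emph{The matrices.} For $s\in[M]$, the first column of $U^s$ equals $1$ at $f_1$ and $0$ at $f_2$. At $e_t$ it equals $u_{t-1}$ on items of type $s$, and $u_t$ on all other items. The second column is the complement of the first. Both column sums are at least $n_0/4$. Moreover $\sum_i(U^s_{ij})^\alpha a_i=W_j^s$ and $|W^s_j|\le n_0$.

\emph{Admissibility.} Let $i<i'$. We use the three formulas of \eqref{eq:simplex} in turn.
\begin{itemize}
\item The sites differ. Along $f_1,e_1,\dots,e_T,f_2$, the first column is nonincreasing and the second is nondecreasing. By Lemma~\ref{lem:gadget}(a), the signs are correct and $|\ell^0_{ii'}(\mu_j^0)|=\Omega(T^{-2})$.
\item Both items are at $e_t$, and $i$ has type $r$. Then $t\in C_r$, so $v_r\perp e_t$ and $\ell^0_{ii'}(\mu_j^0)=\ip{v_r}{W_j^s}/|W_j^s|$. If $r=s$, item $i$ has the largest first-column entry at this site, and the value is positive for $j=1$ and negative for $j=2$. If $r\neq s$, item $i$ has the smallest such entry, and the signs are reversed. In both cases the signs are correct. By Lemma~\ref{lem:gadget}(b) the absolute value is $\Omega(M^{-1}T^{-3/2})$.
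\item Both items are at $f_1$, or both at $f_2$. Their rows are equal, and $\ell^0_{ii'}(\mu^0_j)\ge\ip{e_1}{W_j^s}/n_0=\Omega(1/T)$.
\end{itemize}
Since $\sqrt T=O(M)$, every $U^s$ is $\Omega(M^{-1}T^{-3/2})$-admissible. For small $c_1$ it is therefore $3\gamma$-admissible.

\emph{Hardness.} By the second case, $\ip{v_s}{\mu^0_1}$ is at least $3\gamma$ under $U^s$ and at most $-3\gamma$ under every other member. So the $M$ first centers are at least $6\gamma>4\epsilon$ apart, and any output is correct for at most one $s$. Run a deterministic algorithm with $q$ queries, answering as though no type were raised. It sees at most $q$ types, and it behaves identically on $U^s$ for every unseen type $s$. Its success probability is thus at most $(q+1)/M$. The family is $(M/4)$-hard.
\end{proof}

The other two families lie on the real line. Place $n_-$ items with row $(1,0)$ at $-1$, and $n_+$ items with row $(0,1)$ at $+1$. Place the remaining items at $0$, with $U_{i1}$ nonincreasing in $i$. Give every item the direction $-1$. Then
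\[
\mu_1^0=-\frac1{1+y_1},\quad\mu_2^0=\frac1{1+y_2},\qquad\text{where}\quad
y_1=\frac1{n_-}\sum_{a_i=0}U_{i1}^\alpha,\quad y_2=\frac1{n_+}\sum_{a_i=0}U_{i2}^\alpha .
\]
Suppose that
\begin{equation}\label{eq:line}
\Omega(1)\le y_1,y_2\le1/2 .
\end{equation}
Then $2/3\le|\mu_j^0|\le1-\Omega(1)$, so both centers are at distance $\Omega(1)$ from $\{0,\pm\frac12,\pm1\}$. The first center ranks the sites as $-1,0,1$ and the second ranks them in reverse. For $i<i'$ at $0$ we have $\ell^0_{ii'}(\mu_j^0)=-\mu_j^0$, which has the correct sign. Hence \eqref{eq:line} implies $3\gamma$-admissibility for large $\rho$.

\begin{lemma}[The accuracy term]\label{lem:accuracy}
Let $L=\lfloor\log_2\min\{n_0^{1/3},1/(4\beta)\}\rfloor$ and $J=\lfloor(210\,\epsilon\sqrt L)^{-2/3}\rfloor$. If $J\ge32$, there is an $(LJ/2)$-hard family with three sites.
\end{lemma}

\begin{proof}
By \eqref{eq:n0} and $\beta\le1/8$, we have $L\ge1$ and $J\le n_0^{2/3}/8$. Hence $J2^{L+3}\le n_0$. Let $m\ge1$ be the largest integer for which $Z=Jm(2^{L+1}-2)$ is at most $n_0/4$. Then $Z\ge n_0/8$. Put $n_-=2LJm\le Z$ and $n_+=n_0-Z-n_-\ge n_0/2$.

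Divide the $Z$ items at $0$ into blocks indexed by $(r,t)\in[L]\times[J]$, in lexicographic order. Block $(r,t)$ has $2^rm$ items. For $\sigma\in\{0,1\}^{L\times J}$, define $U$ on that block by
\[
U_{i1}^\alpha=2^{-r-1}\Big(2-\frac{t-\sigma_{rt}}J\Big)\in[2^{-r-1},2^{-r}].
\]
These values are nonincreasing in $i$. We have $y_1\in[1/4,1/2]$ and $(1-2^{-1/\alpha})^\alpha/8\le y_2\le1/2$, so \eqref{eq:line} holds. The column sums are at least $n_-\ge2^{-L}Z\ge\beta n_0/2$.

The number $y_1$ equals a constant plus $\sum_{r,t}\sigma_{rt}/(4LJ^2)$. So $\mu_1^0$ is a function of $\sum\sigma_{rt}$, and each unit increase of this sum increases it by at least $1/(9LJ^2)$. A given output is therefore correct for at most $1+36\epsilon LJ^2$ values of the sum.

A row query reveals at most one bit of $\sigma$. Given the answers to $LJ/2$ queries, at least $LJ/2$ bits remain independent and uniform. Their sum takes any fixed value with probability at most $\sqrt{2/(LJ)}$. The success probability is thus at most
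\[
\sqrt{2/(LJ)}+36\sqrt2\,\epsilon L^{1/2}J^{3/2}\le\tfrac14+\tfrac14 .\qedhere
\]
\end{proof}

\begin{lemma}[The membership term]\label{lem:membership}
There is an $\Omega((\log n)/\eta)$-hard family with three sites.
\end{lemma}

\begin{proof}
Let $J=\lfloor1/(7\eta)\rfloor$ and $m=\lfloor n_0/(5J)\rfloor$. By \eqref{eq:n0}, $m\ge\sqrt n$. Place $J$ consecutive segments of $m$ items at $0$. Split the other items so that $n_\pm\ge2Jm\ge n_0/5$. For $z\in[m]^J$, let $U_{i1}=\frac23-\frac{t-1}{3J}$ on the first $z_t$ items of segment $t$, and $U_{i1}=\frac23-\frac t{3J}$ on the rest of that segment. Then $3^{-\alpha}/10\le y_1,y_2\le1/2$, and the column sums are at least $n_0/5$.

Any two of these $m^J$ matrices differ by $1/(3J)>2\eta$ in some entry. Each row query has at most two possible answers. So a deterministic algorithm with $q$ queries is correct on at most $2^q$ members, and the family is $(J\log_2m-1)$-hard.
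\end{proof}

\subsubsection{Completing the Proof}

Each family has $D=O(\log\rho)$ sites. Since $\gamma=4/\rho$ and $k\log^2\rho\le c\rho$, Lemma~\ref{lem:sum} applies when $c$ is small. Lemmas~\ref{lem:margin} and~\ref{lem:membership} give the first and third terms of the theorem.

In Lemma~\ref{lem:accuracy}, $L=\Theta(\log\min\{n,1/\beta\})$ because $\sqrt n\le n_0\le n$. If $J\ge32$, then $LJ=\Theta((L/\epsilon)^{2/3})$, which gives the second term. If $J<32$, then $(L/\epsilon)^{2/3}=O(L)=O(\log n)$, and the second term is dominated by the third. The largest of three bounds is at least a third of their sum.

This proves the bound for row queries, and hence for membership and similarity queries. In all three constructions, each cluster has a known item with membership $1$. An approximation up to relabeling can therefore be relabeled correctly without further queries. \qed

\subsection{Proof of Theorem~\ref{thm:nonadaptive}}

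\subsubsection{Auxiliary Lemmata}

Here $R=1$. We first record two elementary facts.

\begin{lemma}\label{lem:basic}
Let $\mu=A/B$, where $\|\mu\|\le1$ and $B\ge B_0>0$.
\begin{enumerate}
\item[(a)] For any $\widehat A$ and $\widehat B$,
$\big\|\widehat A/\max\{\widehat B,B_0\}-\mu\big\|^2\le2\big(\|\widehat A-A\|^2+|\widehat B-B|^2\big)/B_0^2$.
\item[(b)] Suppose $\E\|z-\mu\|^2\le\epsilon^2/64$. From $O(\log(2/\delta))$ independent copies of $z$ one can select a point within $3\epsilon/4$ of $\mu$, with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $B'=\max\{\widehat B,B_0\}$. Then $|B'-B|\le|\widehat B-B|$ and $\widehat A/B'-\mu=(\widehat A-A+(B-B')\mu)/B'$.

(b) By Markov's inequality, each copy is within $\epsilon/4$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\delta$. On that event some copy is within $\epsilon/2$ of more than half of the copies, and any such copy is within $3\epsilon/4$ of $\mu$.
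\end{proof}

The next lemma shows that the predictor \eqref{eq:predictor} improves as $z$ approaches $\mu$, at a rate independent of the dimension.

\begin{lemma}[Prediction error]\label{lem:loo}
Fix $z$ and let $\Delta=\|z-\mu\|$. If $S$ consists of $m$ independent uniform points of $\X$, then
\[
\E\Big[\frac1n\sum_{x\in\X}|w(x)-\widehat w_S(x)|\Big]\le\frac{1+4\Delta^2/\gamma^2}{m+1}.
\]
\end{lemma}

\begin{proof}
Let $Y=(y_1,\dots,y_{m+1})$ be any sequence in $\X$, and let $Y_i$ be $Y$ without its $i$th term. By exchangeability it suffices to prove
\begin{equation}\label{eq:loo}
\sum_{i=1}^{m+1}|w(y_i)-\widehat w_{Y_i}(y_i)|\le1+4\Delta^2/\gamma^2 .
\end{equation}
Write $h=h_Y$ and $h_i=h_{Y_i}$. The constraints of $K_Y$ are indexed by the pairs $e=(i,i')$ with $w(y_i)>w(y_{i'})$. Write $\ell_e=\ell_{y_iy_{i'}}$. By (i) and (ii), $\ell_e(\mu)\ge\gamma$.

\emph{Few deletions move $h$ far.} The optimality conditions for projection onto a polyhedron give
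\[
h-z=\sum_e\lambda_e\nabla\ell_e,\qquad\lambda_e\ge0,\qquad\ell_e(h)=\gamma/2\ \text{ whenever }\lambda_e>0 .
\]
Using $\ip ab\le\|a+b\|^2/4$, we obtain
\[
\frac\gamma2\sum_e\lambda_e\le\sum_e\lambda_e\big(\ell_e(\mu)-\ell_e(h)\big)=\ip{h-z}{\mu-h}\le\frac{\Delta^2}4 .
\]
Let $\Lambda_i$ be the sum of $\lambda_e$ over the pairs containing $i$. Then $\sum_i\Lambda_i=2\sum_e\lambda_e\le\Delta^2/\gamma$.

Since $h\in K_{Y_i}$ and $h_i$ is the projection of $z$ onto $K_{Y_i}$, we have $\ip{h_i-z}{h-h_i}\ge0$. Therefore
\[
\|h-h_i\|^2\le\ip{h-z}{h-h_i}=\sum_e\lambda_e\big(\ell_e(h)-\ell_e(h_i)\big)\le\Lambda_i\|h-h_i\| .
\]
In the last step, a pair not containing $i$ contributes at most zero because $\ell_e(h_i)\ge\gamma/2$, and every $\ell_e$ is $1$-Lipschitz. Hence $\|h-h_i\|\le\Lambda_i$. Call $i$ \emph{stable} if $\|h-h_i\|<\gamma/4$. At most $4\Delta^2/\gamma^2$ indices are not stable, and each contributes at most $1$ to \eqref{eq:loo}.

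\emph{The stable indices contribute at most $1$ in total.} Number the points so that $\|y_i-h\|$ is nondecreasing. Since $h\in K_Y$, the weights $w(y_i)$ are then nonincreasing. Let $i$ be stable. If $y\in Y_i$ has $w(y)>w(y_i)$, then $\ell_{yy_i}(h)\ge\gamma/2$, so $\ell_{yy_i}(h_i)>\gamma/4$. Such a $y$ is excluded from the maximum defining $\widehat w_{Y_i}(y_i)$. If $i\le m$, then $\ell_{y_{i+1}y_i}(h)\le0$, so $\ell_{y_{i+1}y_i}(h_i)<\gamma/4$ and $y_{i+1}$ is included. With the convention $w(y_{m+2})=0$, this gives
\[
w(y_{i+1})\le\widehat w_{Y_i}(y_i)\le w(y_i).
\]
The errors at stable indices are thus bounded by a telescoping sum, whose value is $w(y_1)\le1$.
\end{proof}

\begin{lemma}[One refinement]\label{lem:refine}
The output $z'$ of \textup{\textsc{Refine}}$(z,m)$ satisfies
\[
\E\|z'-\mu\|^2\le\frac4{p^2m^2}\Big(1+\frac{4\|z-\mu\|^2}{\gamma^2}\Big).
\]
\end{lemma}

\begin{proof}
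Let $A=\frac1n\sum_xw(x)x$ and $B=\frac1n\sum_xw(x)\ge p$. Given $S$, the estimators $\widehat A$ and $\widehat B$ are unbiased for $A$ and $B$. Since $\|x\|\le1$ and $|w-\widehat w|\le1$, each has mean squared error at most $\frac1m\cdot\frac1n\sum_x|w(x)-\widehat w(x)|$. Now apply Lemma~\ref{lem:basic}(a) with $B_0=p$, and then Lemma~\ref{lem:loo}.
\end{proof}

\subsubsection{Proof of Part (a)}

Start from $z_0=0$ and let $z_{t+1}=\textsc{Refine}(z_t,\lceil8/(p\gamma)\rceil)$, with fresh samples each time. Lemma~\ref{lem:refine} gives
\[
\E\|z_{t+1}-\mu\|^2\le\gamma^2/16+\tfrac14\,\E\|z_t-\mu\|^2 .
\]
After $t=\lceil\log_2(2\rho)\rceil$ steps, $\E\|z_t-\mu\|^2\le\gamma^2/12+4^{-t}\le\gamma^2/3$. One more call, with $m=\lceil25/(p\epsilon)\rceil$, gives mean squared error at most $\frac4{625}\cdot\frac73\,\epsilon^2<\epsilon^2/64$. The whole run uses $O((\rho\log\rho+1/\epsilon)/p)$ queries at uniform positions, all of which can be drawn in advance. Repeat it for each cluster, and apply Lemma~\ref{lem:basic}(b) with failure probability $\delta/k$. \qed

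\subsubsection{Proof of Part (b)}

Here $R=4$. We reuse Lemma~\ref{lem:gadget}. This time the index $s$ is easy to learn, and it marks the place where a few heavy points may be hidden. A non-adaptive algorithm learns $s$ only after it has chosen its queries.

\emph{Parameters.} For large $C$ we have $\epsilon\le\gamma\le1/400$. Put $\nu=6\beta/k\le1/16$. Let $M$ be the largest even integer at most $(6\nu)^{-\alpha}/(100\epsilon)$. Then $M\ge4$, $M$ is at least half of that bound, and $M=\Theta(H)$. Take $T=O(\log H)$ and the sets $C_r$ from Lemma~\ref{lem:code}. Let $b$ be the largest multiple of $M$ with $16bT\le n$; it is positive for large $C$. Put
\[
N=2b,\qquad n_1=NT\in[n/16,n/8],\qquad n_2=n-4n_1\ge4n_1,
\]
and take $W_1^s,W_2^s,v_r$ as in Lemma~\ref{lem:gadget}.

\emph{The skeleton.} For $j=1,2$, place $n_j$ items at $f_j$ with direction $-f_j$. Place $N$ items at each $e_t$ with direction $(f_1-f_2)/\sqrt2$. Let $f_0$ be a further unit vector orthogonal to all these sites. Place $2n_1$ items at $f_0$, divided into $M$ equal blocks, and give block $r$ the direction $v_r$.

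\emph{The matrices.} We define a three-column matrix for each $s\in[M]$ and $\sigma\in\{0,1\}$. Outside $f_0$, the rows have the form
\[
(\nu u,\ 1-u,\ (1-\nu)u).
\]
Here $u=1$ at $f_1$ and $u=0$ at $f_2$. At $e_t$ we take $u=u_t$, except that the first $b$ items have $u=u_{t-1}$ when $t\in C_s$. At $f_0$, the rows have the form
\[
(y,\ 1-\zeta-y,\ \zeta),\qquad\zeta=\tfrac16(2T)^{-1/\alpha}.
\]
Here $y=\nu$, except that block $s$ has $y=1/6$ when $\sigma=1$. Finally, split the third column into $k-2$ equal columns, all of which have the same center. The column sums are at least $3n_1\nu$, $n_2$ and $(1-\nu)n_1/k$ respectively. Each of these is at least $\beta n/k$.

\emph{Admissibility.} Put $\theta=2(6^{-\alpha}-\nu^\alpha)/(M\nu^\alpha)$. Since $\nu^\alpha\le6^{-\alpha}/2$, we have $100\epsilon\le\theta\le400\epsilon\le1$. Before the split, the vectors $\sum_iU_{ij}^\alpha a_i$ for $j=1,2,3$ are
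\[
\nu^\alpha\big(W_1^s+(2+\sigma\theta)n_1f_0\big),\qquad
W_2^s+\phi f_0,\qquad
(1-\nu)^\alpha W_1^s+6^{-\alpha}Nf_0,
\]
where $2n_1(2/3)^\alpha\le\phi\le2n_1$. The $e_T$-coordinate is at most $n_1(2/3)^\alpha$ in the second vector and at least $4^{-\alpha}N$ in the third. With Lemma~\ref{lem:gadget}(a), this shows that the coordinates of the three vectors decrease along the respective lists
\[
f_0,f_1,e_1,\dots,e_T,f_2;\qquad f_2,f_0,e_T,\dots,e_1,f_1;\qquad f_1,e_1,\dots,e_T,f_0,f_2 .
\]
Each step is an $\Omega(T^{-2})$ fraction of the sum of the coordinates. Each column is nonincreasing along its own list, because $y\ge\nu$, $\ 1-\zeta-y\ge2/3$ and $\zeta\le(1-\nu)/3$. By \eqref{eq:simplex}, this settles all pairs at different sites. For $i<i'$ at a common site there are three cases.
\begin{itemize}
\item At $f_1$ or $f_2$, the rows are equal and $\ell^0_{ii'}(\mu_j^0)=\Omega(1/T)$.
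\item At $e_t$, the value $\ell^0_{ii'}(\mu_j^0)$ has magnitude $\Omega(1)$. It is positive for $j=1,3$ and negative for $j=2$. These signs are correct because $u$ is nonincreasing in the index.
\item At $f_0$, Lemma~\ref{lem:gadget}(b) gives magnitude $\Omega(T^{-3/2})$. If $i$ is in block $s$, it has the largest value of $y$ at this site, and the signs for $j=1,2$ are $+,-$. Otherwise it has the smallest value of $y$, and the signs are $-,+$. The third column is constant here.
\end{itemize}
So every matrix is $\Omega(T^{-2})$-admissible. As $\rho\ge C\log^2H$, it is $3\gamma$-admissible for large $C$. Realize the family by Lemma~\ref{lem:realize}.

\emph{Hardness.} Let $a=|W_1^s|/n_1\in[1,2]$. Changing $\sigma$ from $0$ to $1$ increases the $f_0$-coordinate of $\mu_1^0$ by
\[
\frac{2+\theta}{a+2+\theta}-\frac2{a+2}=\frac{a\theta}{(a+2)(a+2+\theta)}\ge\frac\theta{20}\ge5\epsilon .
\]
The two realized centers are thus at least $3\epsilon$ apart, and no output is correct for both values of $\sigma$.

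Choose $s$, $\sigma$ and a permutation of the $k$ columns independently and uniformly. The bit $\sigma$ affects only block $s$, and only in two columns. A fixed set of $Q$ membership queries contains one of these entries with probability at most $2Q/(Mk)$, independently of $\sigma$. If it contains none, the output does not depend on $\sigma$. The success probability is therefore at most $\frac12+\frac Q{Mk}$, which forces $Q\ge Mk/6=\Omega(kH)$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\subsubsection{An Auxiliary Lemma}

Again $R=1$. Put $L=\log\min\{n,k/\beta\}$.

\begin{lemma}[Estimating a center from the order]\label{lem:integrate}
Suppose $w_1\ge\dots\ge w_n$. Let $\tau=c_2\,\epsilon^{4/3}L^{-1/3}$ for a small constant $c_2$. Then \textup{\textsc{Integrate}}$(\tau)$ asks $O((L/\epsilon)^{2/3}+\log n)$ queries, and its output $z$ satisfies $\E\|z-\mu\|^2\le\epsilon^2/64$.
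\end{lemma}

\begin{proof}
Let $A=\sum_iw_ix_i$ and $B=\sum_iw_i\ge pn$. By monotonicity,
\[
\sum_{2^b\le i<2^{b+1}}w_i\ \le\ s_b\ \le\ 2\sum_{2^{b-1}<i\le2^b}w_i,
\]
so $B\le V\le2B$. We claim that
\begin{equation}\label{eq:sqrt}
\sum_b\sqrt{s_b}=O(\sqrt{LV}).
\end{equation}
The Cauchy--Schwarz inequality gives the bound $O(\sqrt{V\log n})$. Also, the terms with $2^b\le pn$ contribute at most $4\sqrt{pn}\le4\sqrt V$, because $s_b\le2^b$. At most $1+\log_2(1/p)$ terms remain, and Cauchy--Schwarz bounds their sum by $O(\sqrt{V\log(k/\beta)})$. This proves \eqref{eq:sqrt}.

\emph{Queries.} Inside $[2^b,2^{b+1})$, the intervals of depth $t$ have length $2^{b-t}$, and their drops add up to at most $w_{2^b}$. So at most $\min\{2^t,\,2^{-t}s_b/(\tau V)\}$ of them are split. Summing two geometric series over $t$, this initial interval undergoes at most $4\sqrt{s_b/(\tau V)}$ splits. By \eqref{eq:sqrt}, the total number of splits is $O(\sqrt{L/\tau})=O((L/\epsilon)^{2/3})$. The algorithm asks two queries per split and two per initial interval.

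\emph{Error.} The estimators $\widehat A$ and $\widehat B$ are unbiased and are sums of independent terms. To the mean squared error of either one, a final interval $I$ contributes zero if $|I|=1$, and at most $(|I|\,\drop(I))^2\le(\tau V)^2$ otherwise. An initial interval that is never split contributes at most $\min\{s_b,\tau V\}^2\le\sqrt{s_b}\,(\tau V)^{3/2}$. One that is split has at most twice as many final intervals as splits, so it contributes at most $8\sqrt{s_b}\,(\tau V)^{3/2}$. By \eqref{eq:sqrt}, both mean squared errors are
\[
O(\sqrt L\,\tau^{3/2}V^2)=O(c_2^{3/2}\epsilon^2V^2).
\]
Apply Lemma~\ref{lem:basic}(a) with $B_0=V/2$, and take $c_2$ small.
\end{proof}

\subsubsection{Completing the Proof}

The algorithm has three phases, and it stops if it ever exhausts the stated budget.

First, apply Theorem~\ref{thm:nonadaptive}(a) with accuracy $\gamma$ and failure probability $\delta/2$. When it succeeds, conditions (i) and (ii) show that sorting $\X$ by distance from the $j$th estimate makes column $j$ nonincreasing.

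Second, estimate each center by Lemma~\ref{lem:integrate}, amplified by Lemma~\ref{lem:basic}(b) to failure probability $\delta/(2k)$. This costs $O(k((L/\epsilon)^{2/3}+\log n)\log(k/\delta))$ queries.

Third, recover the memberships as in \cite{HMP}. In each sorted column, find by binary search where the entries pass each multiple of $\eta$. This takes $O(k(\log n)/\eta)$ queries and gives nonnegative estimates with $0\le U_{ij}-\widehat U_{ij}\le\eta$. Spreading the deficit of each row equally over its entries restores the row sums and keeps all errors at most $\eta$.

For $k=2$, begin by sampling $O(\log(2/\delta))$ rows and selecting the column with the larger empirical mean. By Hoeffding's inequality its true mean is at least $1/4$, except with probability $\delta/4$. The proof of Theorem~\ref{thm:nonadaptive}(a) treats one column at a time, and it applies to this column with $p=4^{-\alpha}$. Run it with accuracy $\gamma$ and failure probability $\delta/4$, which costs $O(\rho\log\rho\,\log(2/\delta))$ queries. The resulting order makes the selected column nonincreasing, and its reverse does the same for the other column. The second and third phases need nothing more. \qed

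\section{Conclusion and Outlook}\label{sec:conclusion}

The fourth power in the bounds of \cite{HMP} can be replaced by a first power of $R/\gamma$, up to a logarithm, and a two-thirds power of $R/\epsilon$. Neither exponent can be lowered. The cost $k(\log n)/\eta$ of recovering the memberships was already optimal. Our results leave the following gaps.
\begin{itemize}
\item The cost of finding the order lies between $\rho/\log^{3/2}\rho$ and $\rho\log\rho$. We do not know the correct logarithmic factor.
\item For adaptive algorithms with $k\ge3$, our upper bound on that cost carries a factor $(k/\beta)^\alpha$ that is absent from Theorem~\ref{thm:lower}. We have shown this factor to be necessary only without adaptivity. For $\alpha<4/3$, the sequential algorithm of \cite{HMP} has a smaller power of $1/\beta$ than ours.
\item The instances of Lemma~\ref{lem:margin} have dimension $\Theta(\log\rho)$, and their interpoint distances span a range exponential in $n$. Fewer queries may suffice in fixed dimension, or when that range is polynomial.
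\end{itemize}

\begin{thebibliography}{99}
\bibitem{AKB} H.~Ashtiani, S.~Kushagra, and S.~Ben-David. Clustering with same-cluster queries. In \emph{NeurIPS}, 2016. arXiv:1606.02404.
\bibitem{Bezdek} J.~C. Bezdek. \emph{Pattern Recognition with Fuzzy Objective Function Algorithms}. Plenum Press, 1981.
\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Matematicheskii Sbornik}, 73, 1967.
\bibitem{B20} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. Exact recovery of mangled clusters with same-cluster queries. In \emph{NeurIPS}, 2020. arXiv:2006.04675.
\bibitem{B21} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. On margin-based cluster recovery with oracle queries. In \emph{NeurIPS}, 2021. arXiv:2106.04913.
\bibitem{CPM} I.~Chien, C.~Pan, and O.~Milenkovic. Query K-means clustering and the double Dixie cup problem. In \emph{NeurIPS}, 2018. arXiv:1806.05938.
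\bibitem{GGM} P.~Gaillard, S.~Gerchinovitz, and \'E.~de Montbrun. Adaptive approximation of monotone functions. Preprint, 2023.
\bibitem{HMP} W.~Huleihel, A.~Mazumdar, and S.~Pal. Fuzzy clustering with similarity queries. In \emph{NeurIPS}, 2021. arXiv:2106.02212.
\bibitem{JN} K.~G. Jamieson and R.~D. Nowak. Active ranking using pairwise comparisons. In \emph{NeurIPS}, 2011. arXiv:1109.3701.
\bibitem{KLMZ} D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017. arXiv:1704.03564.
\bibitem{Novak} E.~Novak. Quadrature formulas for monotone functions. \emph{Proceedings of the American Mathematical Society}, 115:59--68, 1992.
\bibitem{OGC} C.~J. Oates, M.~Girolami, and N.~Chopin. Control functionals for Monte Carlo integration. \emph{Journal of the Royal Statistical Society, Series B}, 79:695--718, 2017.
\bibitem{Vapnik} V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.
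\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15:1397--1437, 2003.
\end{thebibliography}

\end{document}
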